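\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Dists}{\mathbb{D}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\lift}[1]{{#1}^{\#}}
\newcommand{\DP}{\textsf{DP}}
\newcommand{\XDP}{\textsf{XDP}}
\newcommand{\DistP}{\textsf{DistP}}
\newcommand{\XDistP}{\textsf{XDistP}}

\begin{document}
\title{A Short Proof of Distribution Privacy\\ for the Tupling Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Distribution Privacy for the Tupling Mechanism}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Kawamoto and Murakami, which says that mixing a datum with random dummies hides the distribution it was drawn from. Roughly, we examine a difference of two output probabilities instead of their ratio, so that one use of Hoeffding's inequality suffices and $\delta$ is halved. Then we turn to the parameter $\eta$ with which the theorem allows exceptional outputs. We show that the published statement is true for $\eta=0$ but has counterexamples for every $0<\eta<1$. To repair it, we derive from the same argument a bound for all $\eta$, with the published $\varepsilon$ and an optimal constant in the exponent of $\delta$. We also prove their two theorems on point obfuscation by a single inequality, with a smaller $\delta$.

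\keywords{local differential privacy \and distribution privacy \and tupling mechanism \and Hoeffding's inequality}
\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{Dwork} limits what the output of a randomized algorithm reveals about its input. In some applications, however, the secret is the distribution behind the input. For example, a user of a location-based service may be willing to disclose a location, but not whether it follows the distribution of people at home or that of people away from home.

To express this requirement, Kawamoto and Murakami~\cite{KM} defined \emph{distribution privacy} (\DistP{}). To meet it, they proposed the \emph{tupling mechanism}, which reports a possibly perturbed input together with $k$ uniformly random dummies. Their main theorem~\cite[Theorem~3]{KM} gives explicit privacy parameters $(\varepsilon_\alpha,\delta_\alpha)$ when each perturbed value has probability at most $\beta$, apart from a fraction $\eta$ of exceptions.

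Their proof writes the likelihood ratio of a tuple as a quotient of two random sums. It bounds the numerator and the denominator separately, combines the two tail bounds, and compares quotients to remove the genuine entry. This gives a probabilistic variant of \DistP{}, which is finally converted to \DistP{}.

A shorter route is available because the inequality defining \DistP{} is linear. A tuple contributes to its violation exactly when a single sum over the entries is positive. The genuine entry adds at most $\beta$ to this sum, and the dummies add independent terms of negative mean. Hence one tail bound ends the proof. The summand is, up to scaling, the privacy amplification variable that Balle et al.~\cite{Blanket} introduced for the shuffle model (see Section~\ref{sec:related}).

\medskip\noindent
\textbf{Our contributions.}~~We obtain the following results:
\begin{itemize}
\item We prove the tupling theorem for $\eta=0$ from one identity and one tail bound, with $\delta_\alpha/2$ in place of $\delta_\alpha$ (Theorem~\ref{thm:main}).
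\item We show that the published statement cannot be proved for all $\eta$. It fails for each $\eta\in(0,1)$, whether exceptions are measured by their number (Proposition~\ref{prop:count}) or by their probability (Proposition~\ref{prop:sharp}).
\item We prove a corrected theorem for all $\eta$, measuring exceptions by probability (Theorem~\ref{thm:eta}). It keeps $\varepsilon_\alpha$, and the constant in its exponent is optimal.
\item We prove the two theorems of~\cite{KM} on point obfuscation by a standard averaging argument, which removes a factor $|\varPhi|$ from their $\delta$ (Theorem~\ref{thm:point}).
\end{itemize}
Complete proofs are in the Appendix. They use no result of~\cite{KM} or~\cite{Blanket}.

\section{Preliminaries}

In this section we fix the notation and state the one inequality that our privacy proofs rely on. The sets $\calx$ and $\caly$ are finite, $n=|\caly|$, and $[t]_+=\max(t,0)$.

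\subsection{Notations for Distributions}

We write $\Dists\calx$ for the set of distributions over $\calx$, and $\lambda[R]$ for the probability of $R$ under $\lambda$. A randomized algorithm $A:\calx\to\Dists\caly$ turns an input distribution $\lambda$ into the output distribution $\lift{A}(\lambda)=\sum_x\lambda[x]\,A(x)$.

\subsection{Point Privacy and Distribution Privacy}

\begin{definition}[\DP{} and \XDP{}]\rm
Let $\varPhi\subseteq\calx\times\calx$ and let $d$ be a metric. An algorithm $A$ provides \emph{$(\varepsilon,d,\delta)$-\XDP{}} w.r.t.\ $\varPhi$ if
\[
A(x_0)[R]\le e^{\varepsilon d(x_0,x_1)}A(x_1)[R]+\delta
\]
whenever $(x_0,x_1)\in\varPhi$ and $R\subseteq\caly$. Replacing $d(x_0,x_1)$ by $1$ defines \emph{$(\varepsilon,\delta)$-\DP{}}.
\end{definition}

\begin{definition}[\DistP{} and \XDistP{}~\cite{KM}]\rm
An algorithm $A$ provides \emph{$(\varepsilon,\delta)$-\DistP{}} w.r.t.\ $\varPsi\subseteq\Dists\calx\times\Dists\calx$ if
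\[
\lift{A}(\lambda_0)[R]\le e^{\varepsilon}\lift{A}(\lambda_1)[R]+\delta
\]
whenever $(\lambda_0,\lambda_1)\in\varPsi$ and $R$ is a set of outputs. For a metric $W$ over $\Dists\calx$, replacing $e^\varepsilon$ by $e^{\varepsilon W(\lambda_0,\lambda_1)}$ defines \emph{$(\varepsilon,W,\delta)$-\XDistP{}}.
\end{definition}

\subsection{Couplings and the Wasserstein Metric}

A \emph{coupling} of $\lambda_0,\lambda_1\in\Dists\calx$ is a distribution $\gamma$ over $\calx\times\calx$ with these marginals. Its \emph{cost} is the largest value of $d$ on its support. The \emph{$\infty$-Wasserstein distance} $W_{\infty,d}(\lambda_0,\lambda_1)$ is the least cost of a coupling. The relation $\lift{\varPhi}$ consists of the pairs that have a coupling supported in $\varPhi$, and $\varPhi^{\#}_{W_\infty}$ consists of the pairs that have a least-cost coupling supported in $\varPhi$.

\subsection{Hoeffding's Inequality}

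Let $S$ be a sum of $k$ independent random variables, each with values in an interval of length $w>0$. By~\cite[Theorem~2]{Hoeffding}, every real $t$ satisfies:
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[S-\mathbb{E}S\ge t\bigr]\le\exp\Bigl(-\frac{2[t]_+^2}{kw^2}\Bigr).
\end{equation}

\section{Hiding Distributions by Point Obfuscation}

In this section we treat the mechanisms that already protect single points.

\begin{theorem}[\DP{} $\Rightarrow$ \DistP{} and \XDP{} $\Rightarrow$ \XDistP{}]\label{thm:point}
If $A$ provides $(\varepsilon,\delta)$-\DP{} w.r.t.\ $\varPhi$, then it provides $(\varepsilon,\delta)$-\DistP{} w.r.t.\ $\lift{\varPhi}$. If $A$ provides $(\varepsilon,d,\delta)$-\XDP{} w.r.t.\ $\varPhi$, then it provides $(\varepsilon,W_{\infty,d},\delta)$-\XDistP{} w.r.t.\ $\varPhi^{\#}_{W_\infty}$.
\end{theorem}

This implies Theorems~1 and~2 of~\cite{KM}, whose conclusions have $\delta\cdot|\varPhi|$ in place of $\delta$. Intuitively, the errors $\delta$ are averaged over a coupling, and so do not accumulate.

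\section{Hiding Distributions by Random Dummies}

In this section we present the main theorem, first without exceptional outputs and then with them.

\subsection{Tupling Mechanism and the Published Statement}

\begin{definition}[Tupling mechanism~\cite{KM}]\rm
Let $k\ge1$ and let $A:\calx\to\Dists\caly$ be arbitrary. On input $x$, the \emph{tupling mechanism} $Q$ independently draws a \emph{genuine entry} $s$ from $A(x)$ and uniform \emph{dummies} $r_1,\dots,r_k$ from $\caly$. It inserts $s$ into $(r_1,\dots,r_k)$ at one of the $k+1$ positions, chosen uniformly, and outputs the result.
\end{definition}

Throughout, $\beta\in(0,1]$, $\eta\in[0,1]$, and $0<\alpha<k/n$. We put:
\[
\varepsilon_\alpha=\ln\frac{k+(\alpha+\beta)n}{k-\alpha n},\qquad
\kappa=\frac{2\alpha^2}{k\beta^2},\qquad
\delta_\alpha=2e^{-\kappa}+\eta .
\]
The \emph{exceptional outputs} for $\lambda$ form the set $H_\beta(\lambda)=\{y\mid\lift{A}(\lambda)[y]>\beta\}$. Measuring this set by number or by probability gives two classes:
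\begin{align*}
\Lambda_{\beta,\eta}&=\{\lambda\in\Dists\calx\mid |H_\beta(\lambda)|\le\eta n\},\\
\Gamma_{\beta,\eta}&=\{\lambda\in\Dists\calx\mid \lift{A}(\lambda)[H_\beta(\lambda)]\le\eta\}.
\end{align*}
They coincide for $\eta=0$.

The \emph{published statement}~\cite[Theorem~3]{KM} is that $Q$ provides $(\varepsilon_\alpha,\delta_\alpha)$-\DistP{} w.r.t.\ $\Lambda_{\beta,\eta}^2$. The class is defined there through a random $y\in\caly$, with the notation used for uniform sampling. The proof, however, applies the condition to the genuine entry, which corresponds to $\Gamma_{\beta,\eta}$. We therefore deal with both readings.

\subsection{Privacy without Exceptional Outputs}

\begin{theorem}[\DistP{} without exceptions]\label{thm:main}
The mechanism $Q$ provides $(\varepsilon_\alpha,e^{-\kappa})$-\DistP{} w.r.t.\ $\Lambda_{\beta,0}^2$.
\end{theorem}

Since $\Lambda_{\beta,\eta}=\Lambda_{\beta,0}$ for $\eta<1/n$, this proves the published statement for all such $\eta$ and all $k,A,\alpha,\beta$, with at most half the published $\delta_\alpha$.

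The proof also explains the form of $\varepsilon_\alpha$. Let $c=e^{\varepsilon_\alpha}$, and give each entry $y$ the score $\lift{A}(\lambda_0)[y]-c\,\lift{A}(\lambda_1)[y]$. Only tuples with a positive total score matter. To produce one, the dummies must exceed their expected total by more than
\begin{equation}\label{eq:c}
(c-1)\frac{k}{n}-\beta=(1+c)\,\alpha ,
\end{equation}
where the equality is the definition of $\varepsilon_\alpha$ rearranged. The scores lie in an interval of length $(1+c)\beta$. Hence the factor $1+c$ cancels in~\eqref{eq:hoeffding}, leaving $e^{-\kappa}$.

\subsection{Privacy with Exceptional Outputs}

We first show that counting exceptions is not enough once $\eta\ge1/n$, because one exceptional output can carry all the probability.

\begin{proposition}[Failure for $\Lambda_{\beta,\eta}$]\label{prop:count}
Let $A$ be the identity on $\caly$, $n\ge2$, and $\eta\ge1/n$. If $Q$ provides $(\varepsilon,\delta)$-\DistP{} w.r.t.\ $\Lambda_{\beta,\eta}^2$, then $\delta\ge(1-1/n)^k$, regardless of $\varepsilon$ and $\beta$. In particular, the published statement has counterexamples for every $\eta\in(0,1)$.
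\end{proposition}

\begin{example}
Take $n=276$ and $k=10$, as in the experiments of~\cite{KM}. For $\eta=1/276$, $\beta=0.005$, and $\alpha=0.03$, we have $\kappa=7.2$ and $\delta_\alpha<0.006$. In contrast, Proposition~\ref{prop:count} requires $\delta>0.96$.
\end{example}

Next we measure exceptions by probability. Conditioning the genuine entry on being non-exceptional reduces this case to the previous subsection.

\begin{theorem}[\DistP{} with exceptions]\label{thm:eta}
For every $\eta\in[0,1]$, the mechanism $Q$ provides:
\begin{enumerate}
\item $\bigl(\varepsilon_\alpha,\ e^{-\kappa}+\eta\bigr)$-\DistP{} w.r.t.\ $\Gamma_{(1-\eta)\beta,\,\eta}^2$;
\item $\bigl(\varepsilon_\alpha,\ e^{-(1-\eta)^2\kappa}+\eta\bigr)$-\DistP{} w.r.t.\ $\Gamma_{\beta,\eta}^2$.
\end{enumerate}
\end{theorem}

By the first claim, the published pair $(\varepsilon_\alpha,\delta_\alpha)$ is valid for all $\eta$ once the threshold is lowered to $(1-\eta)\beta$. By the second, it is valid on $\Gamma_{\beta,\eta}$ itself whenever $2\eta\kappa\le\ln2$. For instance, this covers all cases with $\eta\le0.01$ and $2e^{-\kappa}\ge10^{-14}$.

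Finally, we show that the factor $(1-\eta)^2$ cannot be improved.

\begin{proposition}[Optimality of the exponent]\label{prop:sharp}
Let $\eta\in[0,1)$, $\rho>(1-\eta)^2$, and $C>0$. There are $\caly,k,\alpha,\beta$ such that, with $A$ the identity, $Q$ does not provide $(\varepsilon_\alpha,\,Ce^{-\rho\kappa}+\eta)$-\DistP{} w.r.t.\ $\Gamma_{\beta,\eta}^2$.
\end{proposition}

Taking $\rho=1$ and $C=2$, we see that the published statement fails for every $\eta\in(0,1)$ under the second reading as well.

\section{Related Work}\label{sec:related}

\paragraph{\textbf{Distribution privacy.}}
The tupling mechanism and the parameters $\varepsilon_\alpha,\delta_\alpha$ are due to Kawamoto and Murakami~\cite{KM}. From their proof we keep the formula for the probability of a tuple, the bound $\beta$ on the genuine entry, and the choice of Hoeffding's inequality. We know of no other published proof of their theorem and of no earlier correction. Later studies extend \DistP{} to other divergences~\cite{KM2} and to global properties of datasets~\cite{Chen}.

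We claim no new idea for Theorem~\ref{thm:point}. Averaging over a coupling underlies the Wasserstein mechanism of Song et al.~\cite{Song} and the analysis of subsampling by Balle et al.~\cite{Subsampling}.

\paragraph{\textbf{Shuffle model.}}
The closest technique is the privacy blanket of Balle et al.~\cite{Blanket}, to whom the linear score is due. They bound $\delta$ by the expected positive part of a sum of scores in which \emph{every} entry is drawn from a reference distribution~\cite[Lemma~5.3]{Blanket}. Estimating that expectation takes an integration of tail bounds and leaves a parameter-dependent prefactor, which is absent from $\delta_\alpha$. We use only the \emph{sign} of the sum, under the actual output distribution, so neither the integral nor the prefactor arises. The step from the sign to $\delta$ is the standard fact that $\delta$ is at most the probability of a privacy loss above $\varepsilon$.

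Ladjel et al.~\cite{Ladjel} extend the blanket analysis to dummy messages, and Takagi and Liew~\cite{Takagi} determine its asymptotics. Feldman et al.~\cite{Clones} analyze shuffling by a reduction to binomial counts. These studies aim at tight amplification bounds for shuffled local randomizers, whereas our aim is a short derivation of the explicit bound of~\cite{KM}.

\section{Conclusion}

We have derived the \DistP{} of the tupling mechanism from a single tail bound on a linear score. We have also shown that the published treatment of exceptional outputs needs two changes: exceptions must be measured by probability, and the exponent must be multiplied by $(1-\eta)^2$. With these changes the same argument covers every $\eta$.

\appendix
\section{Proofs of the Results}

\subsection{Point Obfuscation}

\noindent\textbf{Theorem~\ref{thm:point}.}
\emph{$(\varepsilon,\delta)$-\DP{} w.r.t.\ $\varPhi$ implies $(\varepsilon,\delta)$-\DistP{} w.r.t.\ $\lift{\varPhi}$, and $(\varepsilon,d,\delta)$-\XDP{} w.r.t.\ $\varPhi$ implies $(\varepsilon,W_{\infty,d},\delta)$-\XDistP{} w.r.t.\ $\varPhi^{\#}_{W_\infty}$.}

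\begin{proof}
Let $\gamma$ be a coupling witnessing that $(\lambda_0,\lambda_1)$ is in the lifted relation. Put $w=1$ for the first claim and $w=W_{\infty,d}(\lambda_0,\lambda_1)$ for the second. Every pair $(x_0,x_1)$ in the support of $\gamma$ satisfies
$A(x_0)[R]\le e^{\varepsilon w}A(x_1)[R]+\delta$.
Taking the expectation over $\gamma$ gives $\lift{A}(\lambda_0)[R]\le e^{\varepsilon w}\lift{A}(\lambda_1)[R]+\delta$.
\qed
\end{proof}

\subsection{Privacy of the Tupling Mechanism}

From now on, $c=e^{\varepsilon_\alpha}$, and $T(\mu)$ is the distribution of the output tuple when the genuine entry follows $\mu$. Thus $\lift{Q}(\lambda)=T(\lift{A}(\lambda))$. Summing over the position of the genuine entry gives:
\begin{equation}\label{eq:tuple}
T(\mu)[y_1,\dots,y_{k+1}]=\frac{1}{(k+1)n^k}\sum_{i=1}^{k+1}\mu[y_i].
\end{equation}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{$Q$ provides $(\varepsilon_\alpha,e^{-\kappa})$-\DistP{} w.r.t.\ $\Lambda_{\beta,0}^2$.}

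\begin{proof}
Let $\mu_0,\mu_1\in\Dists\caly$ give probability at most $b$ to each point. The score $g(y)=\mu_0[y]-c\,\mu_1[y]$ lies in $[-cb,b]$ and has mean $-(c-1)/n$ for uniform $y$. By~\eqref{eq:tuple}, $T(\mu_0)-c\,T(\mu_1)$ is positive exactly on the set $B$ of tuples with $\sum_i g(y_i)>0$. The genuine entry scores at most $b$. Hence, by~\eqref{eq:hoeffding}, every $R\subseteq\caly^{k+1}$ satisfies:
\begin{align}
T(\mu_0)[R]-c\,T(\mu_1)[R]
&\le T(\mu_0)[B]
\le\Pr\Bigl[\,b+\sum_{i=1}^k g(r_i)>0\Bigr]\nonumber\\
&\le\exp\Bigl(-\frac{2\,[(c-1)k/n-b]_+^2}{k(1+c)^2b^2}\Bigr)=:h(b).
\label{eq:key}
\end{align}
For $\lambda_0,\lambda_1\in\Lambda_{\beta,0}$, take $\mu_a=\lift{A}(\lambda_a)$ for $a=0,1$, and $b=\beta$. By~\eqref{eq:c}, $h(\beta)=e^{-\kappa}$.
\qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:eta}.}
\emph{$Q$ provides $(\varepsilon_\alpha,e^{-\kappa}+\eta)$-\DistP{} w.r.t.\ $\Gamma_{(1-\eta)\beta,\eta}^2$, and $(\varepsilon_\alpha,e^{-(1-\eta)^2\kappa}+\eta)$-\DistP{} w.r.t.\ $\Gamma_{\beta,\eta}^2$.}

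\begin{proof}
The case $\eta=1$ is trivial, so let $m=1-\eta>0$. Let $b>0$, $\lambda_0,\lambda_1\in\Gamma_{mb,\eta}$, and $\mu_a=\lift{A}(\lambda_a)$. Let $\mu'_a$ be $\mu_a$ conditioned on $\{y\mid\mu_a[y]\le mb\}$. This event has probability at least $m$, so $\mu'_a\le b$ and $m\mu'_a\le\mu_a$ pointwise. By~\eqref{eq:tuple}, $T(\mu_a)-m\,T(\mu'_a)$ is non-negative, and its total mass is $\eta$. Hence~\eqref{eq:key} gives:
\[
T(\mu_0)[R]-c\,T(\mu_1)[R]
\le\eta+m\bigl(T(\mu'_0)[R]-c\,T(\mu'_1)[R]\bigr)
\le\eta+m\,h(b).
\]
The first claim follows with $b=\beta$.

For the second claim take $b=\beta/m$. By~\eqref{eq:c}, and since $[u-v]_+^2\ge u^2-2uv$ for $u,v\ge0$, we have:
\[
-\ln h(b)=\frac2k\Bigl[\frac{m\alpha}{\beta}-\frac{\eta}{1+c}\Bigr]_+^2
\ge m^2\kappa-\eta\cdot\frac{4m\alpha}{k\beta(1+c)}.
\]
The non-exceptional outputs have total probability at least $m$, so $m\le n\beta$. Using~\eqref{eq:c} again,
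\[
\frac{4m\alpha}{k\beta(1+c)}\le\frac{4n\alpha}{k(1+c)}\le\frac{4(c-1)}{(1+c)^2}\le1 .
\]
Therefore $m\,h(b)\le(1-\eta)e^{\eta}e^{-m^2\kappa}\le e^{-m^2\kappa}$.
\qed
\end{proof}

\subsection{Counterexamples}

In this section we prove the two propositions. Neither is used in the proofs above.

\begin{proof}[of Proposition~\ref{prop:count}]
Let $\lambda_0,\lambda_1$ be the point distributions at distinct $z_0,z_1\in\caly$. Each has at most one exceptional output, so both belong to $\Lambda_{\beta,\eta}$. The set of tuples not containing $z_1$ has probability $(1-1/n)^k$ under $T(\lambda_0)$ and $0$ under $T(\lambda_1)$. Hence $\delta\ge(1-1/n)^k$.

Given $\eta\in(0,1)$ and $k$, choose $n\ge1/\eta$ with $(1-1/n)^k>\eta$, and fix $\alpha\in(0,k/n)$. As $\beta\to0$ we have $\delta_\alpha\to\eta$, so $\delta_\alpha<(1-1/n)^k$ for small $\beta$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sharp}]
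Let $m=1-\eta$ and
\[
I(t)=\tfrac{1+t}{2}\ln(1+t)+\tfrac{1-t}{2}\ln(1-t)=\tfrac{t^2}{2}+O(t^4)\qquad(t\to0).
\]
Since $\rho>m^2$, a small $\theta\in(0,1)$ satisfies $I(\theta)<\rho\theta^2/(2m^2)$. By continuity there is a $\tau\in(\theta,1)$ such that:
\begin{equation}\label{eq:rate}
I(\tau)<\frac{\rho\,\theta^2}{2m^2}.
\end{equation}

Let $\caly$ be the disjoint union of two sets $S_0,S_1$ of size $\ell$ and two points $z_0,z_1$, so that $n=2\ell+2$. Put $\beta=m/\ell$ and $\alpha=\theta k/n$. For $a=0,1$, let $\lambda_a$ give probability $\eta$ to $z_a$ and $\beta$ to each point of $S_a$. Then $\lambda_a\in\Gamma_{\beta,\eta}$.

Let $j=\lceil(1+\tau)k/2\rceil$, with $k$ large enough that $j\le k$. Let $R$ consist of the tuples that contain $z_0$, and the tuples with exactly $j$ entries in $S_0$ and all other entries in $S_1$.

We first fix $k$ and let $\ell\to\infty$. Each dummy then falls in $S_0$ or in $S_1$ with limiting probability $1/2$ each, and $n\beta\to2m$. Thus:
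\begin{align*}
T(\lambda_0)[R]&\to\eta+m2^{-k}\binom{k}{j-1},&
c&\to c_k:=\frac{1+\theta+2m/k}{1-\theta},\\
T(\lambda_1)[R]&\to m2^{-k}\binom{k}{j},&
\kappa&\to\frac{\theta^2k}{2m^2}.
\end{align*}
Consequently $T(\lambda_0)[R]-c\,T(\lambda_1)[R]-\eta-Ce^{-\rho\kappa}$ converges to:
\begin{equation}\label{eq:limit}
m2^{-k}\binom{k}{j}\Bigl(\frac{j}{k+1-j}-c_k\Bigr)-C\exp\Bigl(-\frac{\rho\,\theta^2k}{2m^2}\Bigr).
\end{equation}

Next let $k\to\infty$. The factor $\frac{j}{k+1-j}-c_k$ tends to $\frac{1+\tau}{1-\tau}-\frac{1+\theta}{1-\theta}>0$, and Stirling's formula gives $2^{-k}\binom kj=e^{-kI(\tau)+o(k)}$. By~\eqref{eq:rate}, the expression~\eqref{eq:limit} is positive for large $k$. For such a $k$ and all sufficiently large $\ell$, the set $R$ violates $(\varepsilon_\alpha,\,Ce^{-\rho\kappa}+\eta)$-\DistP{}.
\qed
\end{proof}

\end{document}
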